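\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,fullpage}
\newcommand{\zp}{\mathbf{0}'}
\let\ge=\geqslant
\let\le=\leqslant
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Limit complexities and effective Fatou's lemma:\\ two short arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note simplifies the proofs of the covering theorems that Bienvenu, Muchnik, Shen and Vereshchagin~\cite{once-more} use to study limit complexities. The theorems are known; our contribution is in the proofs.

We first consider Vereshchagin's equality $\limsup_n C(x|n)=C^{\zp}(x)+O(1)$ for plain complexity~\cite{ver}. Its proof in~\cite{once-more} builds a cover by a greedy process in which each decision depends on the earlier ones. We define a cover by a formula and bound its size by one chain of inequalities. The same formula handles prefix complexity and a priori probability.

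We then turn to Conidis' theorem~\cite{conidis}: for rational $\varepsilon'>\varepsilon>0$, the $\liminf$ of uniformly effectively open sets of measure at most $\varepsilon$ can be covered, uniformly, by a $\zp$-effectively open set of measure at most $\varepsilon'$. The simplest earlier proof we know~\cite{once-more,bauwens} needs an increasing sequence of thresholds and, at each step, a trimming loop with its own termination argument. We keep the form of the cover and replace this machinery by one inequality. The argument also proves the most general result of~\cite{once-more}, the effective Fatou's lemma for non-negative lower semicomputable functions on the Cantor space, $\mathbb N$ or $\mathbb R$.
\end{abstract}

%=========================================
\section{Plain complexity}
\label{sec:plain}
%=========================================

Binary strings are identified with natural numbers. We write $C(x|n)$ for the plain complexity of $x$ given $n$, and $C^{\zp}(x)$ for the plain complexity of $x$ with the halting problem $\zp$ as an oracle; see~\cite{li-vitanyi} for the definitions.

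A real $\alpha$ is \emph{lower semicomputable} if the set of rationals $q<\alpha$ is enumerable. The oracle $\zp$ decides this set, and so computes $\alpha$ with any precision. Taking a supremum of reals amounts to taking the union of their sets. This gives the one property of the oracle on which all our covers rely:
\begin{quote}
($*$)\quad \emph{The supremum of a bounded sequence of uniformly lower semicomputable reals is $\zp$-computable, uniformly in an algorithm for the sequence.}
\end{quote}
In particular, strict inequalities between such suprema and rationals are $\zp$-enumerable.

\begin{theorem}[Vereshchagin~\cite{ver}]
\label{plain}
With an $O(1)$ term that does not depend on the string $x$,
$$
\limsup_{n\to\infty} C(x|n)=C^{\zp}(x)+O(1).
$$
\end{theorem}

\begin{proof}
The inequality $\le$ has its usual proof. A shortest $\zp$-program for $x$ asks finitely many questions. For large $n$ they are answered correctly by the part of $\zp$ enumerated in $n$ steps, so the same program describes $x$ given $n$.

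For the inequality $\ge$, fix $k$ and let $U_n=\{x\mid C(x|n)<k\}$. These sets are uniformly enumerable and have fewer than $2^k$ elements each. As in~\cite{once-more}, it suffices to find a set $V$ with fewer than $2^k$ elements, $\zp$-enumerable uniformly in $k$, that contains
$$
\liminf_n U_n=\bigcup_N\bigcap_{n\ge N}U_n .
$$
Indeed, if $\limsup_n C(x|n)<k$, then $x\in V$. Write the position of $x$ in the enumeration of $V$ with exactly $k$ bits. This string determines $k$ and hence, with the oracle, $x$. So $C^{\zp}(x)\le k+O(1)$.

For a finite set $S$ let
$$
r_N(S)=\max_{n\ge N}\,|U_n\setminus S|.
$$
This integer is non-increasing in $N$, and it is $\zp$-computable from $k$, $N$, $S$ by~($*$). Call a number $x\le N$ \emph{$N$-essential} if
$$
r_N(S\cup\{x\})<r_N(S)\quad\text{for all }S\subseteq\{0,\ldots,N\}\setminus\{x\},
$$
and let $V$ be the set of numbers that are $N$-essential for some $N$. Each test involves finitely many sets $S$, so $V$ is $\zp$-enumerable uniformly in $k$.

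If $x\in\liminf_n U_n$, take $N\ge x$ such that $x\in U_n$ for all $n\ge N$. Adding $x$ to $S$ then lowers every term of the maximum by one. So $x$ is $N$-essential and belongs to $V$.

Finally, let $x_1,\ldots,x_t$ be distinct elements of $V$, where $x_i$ is $N_i$-essential, numbered so that $N_1\le\ldots\le N_t$. Put $S_i=\{x_1,\ldots,x_i\}$, $S_0=\varnothing$ and $N_0=0$. Since $S_{i-1}\subseteq\{0,\ldots,N_i\}\setminus\{x_i\}$, we have
$$
r_{N_i}(S_i)<r_{N_i}(S_{i-1})\le r_{N_{i-1}}(S_{i-1}).
$$
The non-negative integers $r_{N_i}(S_i)$ thus strictly decrease, and $t\le r_0(\varnothing)<2^k$.
\end{proof}

The proof in~\cite{revisited,once-more} tries to add each candidate to a tail of the sequence $U_n$, keeps the additions that respect the size bound, and tests later candidates against the modified sequence. The same scheme appears in~\cite[Proposition~4.2]{downey}; another proof in~\cite{revisited} uses the low basis theorem. Here the sequence is never modified and the tests do not depend on each other. A candidate is tested against all sets $S\subseteq\{0,\ldots,N\}\setminus\{x\}$ at once, so we need not know which other candidates have been accepted.

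%=========================================
\section{Prefix complexity and a priori probability}
\label{sec:prefix}
%=========================================

A \emph{semimeasure} is a non-negative function on $\mathbb N$ whose values sum to at most $1$. It is lower semicomputable if its values are, uniformly in the argument. To pass from sets to semimeasures, we record by how much $r_N$ drops when $x$ is added to $S$. (In cooperative game theory such differences are called marginal contributions, and summing them along an ordering is a standard device~\cite{shapley}.)

\begin{theorem}[\cite{revisited,once-more}]
\label{semimeasures}
If $m_0,m_1,\ldots$ are uniformly lower semicomputable semimeasures, then some lower $\zp$-semicomputable semimeasure $m'$ satisfies $m'(x)\ge\liminf_n m_n(x)$ for all~$x$.
\end{theorem}

\begin{proof}
Let
$$
r_N(S)=\sup_{n\ge N}\,\sum_{y\notin S}m_n(y),
\qquad
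m'(x)=\sup_{N\ge x}\ \min_{S\subseteq\{0,\ldots,N\}\setminus\{x\}}
\bigl(r_N(S)-r_N(S\cup\{x\})\bigr).
$$
By~($*$) the minima are uniformly $\zp$-computable, so $m'$ is lower $\zp$-semicomputable. Adding $x$ to $S$ lowers each sum in the definition of $r_N(S)$ by at least $\inf_{n\ge N}m_n(x)$. Hence $m'(x)\ge\liminf_n m_n(x)$.

Now take distinct $x_1,\ldots,x_t$ and any $N_i\ge x_i$. Renumber them so that $N_1\le\ldots\le N_t$, and define $S_i$ and $N_0$ as before. The minimum for the pair $(x_i,N_i)$ is at most
$$
r_{N_i}(S_{i-1})-r_{N_i}(S_i)\le r_{N_{i-1}}(S_{i-1})-r_{N_i}(S_i).
$$
The right-hand sides add up to at most $r_0(\varnothing)\le1$. Since the $N_i$ were arbitrary, $\sum_i m'(x_i)\le1$, and $m'$ is a semimeasure.
\end{proof}

The consequences are drawn as in~\cite{once-more}. By the coding theorem~\cite{li-vitanyi}, prefix complexity $K$ equals $-\log m+O(1)$, where $m$ is a maximal lower semicomputable semimeasure (the a priori probability), and this holds also with a condition or an oracle. Theorem~\ref{semimeasures} for $m_n(x)=m(x|n)$ gives $\liminf_n m(x|n)=O(m^{\zp}(x))$. The first paragraph of the proof of Theorem~\ref{plain}, applied to a self-delimiting oracle machine, gives the opposite bound. Thus
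$$
\liminf_{n\to\infty} m(x|n)=\Theta\bigl(m^{\zp}(x)\bigr)
\quad\text{and}\quad
\limsup_{n\to\infty} K(x|n)=K^{\zp}(x)+O(1).
$$
We may also let $m_n(x)$ be the fraction of $i\le n$ with $f(i)=x$, for a partial computable $f$. Then $m'$ bounds the limit frequencies of $f$; this is the extension of Muchnik's result~\cite{muchnik} given in~\cite{once-more}.

\medskip
\noindent\textbf{Remark.} The formula also works for uniformly lower semicomputable semimeasures on the binary tree. These are functions $a_n\ge0$ with $a_n(x)\ge a_n(x0)+a_n(x1)$ and value at most $1$ at the root. For a finite prefix-free set $S$, let $r_N(S)$ be the supremum of $\sum_{y\in T}a_n(y)$ over $n\ge N$ and over finite sets $T$, disjoint from $S$, with $S\cup T$ prefix-free. In the formula for $m'(x)$, use only those $S$ for which $S\cup\{x\}$ is prefix-free. If $T$ is allowed for $S\cup\{x\}$, then $T\cup\{x\}$ is allowed for $S$, so again $m'\ge\liminf_n a_n$. The same summation gives $\sum_{y\in T}m'(y)\le1$ for every finite prefix-free $T$. Let $a'(x)$ be the supremum of these sums over the $T$ whose elements all have prefix $x$. Then $a'\ge m'$, and $a'$ is a lower $\zp$-semicomputable semimeasure on the tree.

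%=========================================
\section{Open sets of small measure}
\label{sec:open}
%=========================================

Let $\mu$ be the uniform measure on the Cantor space $\{0,1\}^\infty$. An \emph{interval} is the set of all infinite extensions of a string, and an \emph{effectively open} set is the union of an enumerable family of intervals. Finite unions and intersections of effectively open sets are effectively open, and their measures are lower semicomputable, all uniformly.

The next statement was left open in~\cite{revisited} and proved by Conidis~\cite{conidis}. Bauwens found a direct proof, which is presented in~\cite[Theorem~6]{once-more}. Its shortest form is in the remark after that theorem and in~\cite[Theorem~2]{bauwens}, where Bienvenu and Vereshchagin are credited with simplifications. We borrow two ideas from that proof. The cover is a union of \emph{blocks}
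$$
U_{N..k}=U_N\cap U_{N+1}\cap\ldots\cap U_k,
$$
and the part $W$ built so far is controlled through the measures of the sets $W\cup U_n$. We also write $U_{N..\infty}=\bigcap_{n\ge N}U_n$.

\begin{theorem}[Conidis]
\label{open}
Suppose that $0<\varepsilon<\varepsilon'$ are rational, the sets $U_0,U_1,\ldots$ are uniformly effectively open, and $\mu(U_n)\le\varepsilon$ for all $n$. Then $\liminf_n U_n$ is contained in a $\zp$-effectively open set $V$ with $\mu(V)\le\varepsilon'$. An oracle algorithm enumerating $V$ can be computed from $\varepsilon'$ and an algorithm enumerating the $U_n$.
\end{theorem}

\begin{proof}
For an effectively open set $W$ let
$$
s_N(W)=\sup_{n\ge N}\,\mu(W\cup U_n).
$$
This number is $\zp$-computable by~($*$), and $\mu(W)\le s_{N+1}(W)\le s_N(W)$. For all $n\ge N$ we have $U_{N..\infty}\subseteq U_n$, and therefore
\begin{equation}
\label{key}
\mu(W\cup U_{N..k}\cup U_n)\le\mu(W\cup U_n)+\mu(U_{N..k}\setminus U_{N..\infty}).
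\end{equation}
The last term does not depend on $n$ and tends to $0$ as $k\to\infty$. So if $s_N(W)<\varepsilon'$, then $s_N(W\cup U_{N..k})<\varepsilon'$ for some $k\ge N$. The oracle finds such a $k$ by testing all $k$ in parallel.

Start with $W_0=\varnothing$, for which $s_0(W_0)\le\varepsilon<\varepsilon'$. Put $W_{N+1}=W_N\cup U_{N..k}$, with $k$ found as above for $W=W_N$. Then $s_N(W_N)<\varepsilon'$ for all $N$, by induction. The set $V=\bigcup_N W_N$ is $\zp$-effectively open, uniformly in the data. It contains every $U_{N..\infty}$, and $\mu(V)=\lim_N\mu(W_N)\le\varepsilon'$.
\end{proof}

Note that the algorithm never estimates the last term of~\eqref{key}. That would require lower bounds for $\mu(U_{N..\infty})$, whereas the measures of the blocks give only upper bounds. The term is used only to show that the search ends.

For comparison, the proof in~\cite{once-more,bauwens} fixes thresholds $\varepsilon=\varepsilon_0<\varepsilon_1<\ldots<\varepsilon'$. At step $j$ it looks for an index $n$ that violates the $j$th threshold, trims the current block by $U_n$, and starts again. It then shows that each trimming removes measure at least $\varepsilon_j-\varepsilon_{j-1}$, so that the loop stops. With a strict inequality as the invariant, one threshold is enough, no violating indices have to be found, and nothing has to be counted. What we give up is the explicit bound on the number of trimmings. The earlier proof has been formalized in $\mathsf{RCA}_0$ by Nies and Shafer~\cite{nies-shafer}, who also use one block for each $N$; we make no such claim for ours.

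The criteria of $2$-randomness due to Miller~\cite{miller} and to Nies, Stephan and Terwijn~\cite{nies} are derived in~\cite[Section~4]{once-more} using only the statement of Theorem~\ref{open}, so that derivation needs no change.

\medskip
\noindent\textbf{Remark.} At the price of an error allowance for each block, the idea of Section~\ref{sec:plain} removes the recursion too. For each $N$ separately, search for $k=k(N)\ge N$ such that
$$
s_k(W\cup U_{N..k})<s_k(W)+(\varepsilon'-\varepsilon)2^{-N-1}
$$
for each of the finitely many unions $W$ of blocks $U_{i..j}$ with $i\le j\le k$, including the empty union. By~\eqref{key} every large $k$ qualifies, and by~($*$) the oracle finds one. Take finitely many of the chosen blocks and add them one by one, in order of non-decreasing $k(N)$. Since $s_k$ is non-increasing in $k$, the displayed inequalities bound the measure of their union by $s_0(\varnothing)+(\varepsilon'-\varepsilon)\le\varepsilon'$. So $\bigcup_N U_{N..k(N)}$ is also a cover as required in Theorem~\ref{open}.

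%=========================================
\section{Effective Fatou's lemma}
\label{sec:fatou}
%=========================================

Let $(X,\mu)$ be the Cantor space with the uniform measure, $\mathbb N$ with the counting measure, or $\mathbb R$ with the Lebesgue measure. In the last two cases effectively open sets are defined using singletons and rational open intervals, respectively. A function $f\colon X\to[0,+\infty]$ is \emph{lower semicomputable} if the sets $\{f>q\}$ are effectively open uniformly in the rational $q$. This class is effectively closed under finite maxima and minima. The integral of such a function is lower semicomputable (possibly infinite), uniformly in $f$, because
$$
\int f\,d\mu=\sup_j\ 2^{-j}\sum_{i\ge1}\mu\{f>i2^{-j}\}.
$$

\begin{theorem}[{\cite[Theorem~10]{once-more}}]
\label{fatou}
Suppose that $0\le\varepsilon<\varepsilon'$ are rational, the functions $f_n\colon X\to[0,+\infty]$ are uniformly lower semicomputable, and $\int f_n\,d\mu\le\varepsilon$ for all $n$. Then there is a lower $\zp$-semicomputable function $\varphi$ with
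$$
\int\varphi\,d\mu\le\varepsilon'
\quad\text{and}\quad
\varphi(x)\ge\liminf_{n\to\infty}f_n(x)\ \text{ for all }x\in X.
$$
An oracle algorithm for $\varphi$ can be computed from $\varepsilon'$ and an algorithm for the $f_n$.
\end{theorem}

\begin{proof}
We repeat the proof of Theorem~\ref{open}. Put $f_{N..k}=\min(f_N,\ldots,f_k)$ and $f_{N..\infty}=\inf_{n\ge N}f_n$. For an integrable lower semicomputable $g$ let
$$
s_N(g)=\sup_{n\ge N}\int\max(g,f_n)\,d\mu .
$$
This number is finite and $\zp$-computable by~($*$), and $\int g\,d\mu\le s_{N+1}(g)\le s_N(g)$. For $n\ge N$ we have $f_{N..\infty}\le f_n$. So wherever $f_N$ is finite, hence almost everywhere,
$$
\max(g,f_{N..k},f_n)\le\max(g,f_n)+(f_{N..k}-f_{N..\infty}).
$$
The last term does not depend on $n$, is dominated by $f_N$, and tends to $0$ as $k\to\infty$. Its integral therefore tends to $0$. So if $s_N(g)<\varepsilon'$, then $s_N(\max(g,f_{N..k}))<\varepsilon'$ for some $k\ge N$, and the oracle finds such a $k$.

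Start with $g_0=0$ and put $g_{N+1}=\max(g_N,f_{N..k})$, with $k$ found in this way for $g=g_N$. Then $s_N(g_N)<\varepsilon'$ for all $N$. The function $\varphi=\sup_N g_N$ is lower $\zp$-semicomputable, uniformly in the data, and $\int\varphi\,d\mu\le\varepsilon'$ by monotone convergence. At every point, $\varphi\ge\sup_N f_{N..\infty}=\liminf_n f_n$.
\end{proof}

A reader who prefers a single argument can use this one for plain and prefix complexity as well. Take $X=\mathbb N$, let $f_n$ be the indicator of $\{x\mid C(x|n)<k\}$, and let $\varepsilon=2^k$, $\varepsilon'=2^{k+1}$. Then $\{\varphi>1/2\}$ is a $\zp$-enumerable cover with at most $2^{k+2}$ elements, which is enough for Theorem~\ref{plain}. Taking $f_n=m_n$, $\varepsilon=1$ and $\varepsilon'=2$ gives Theorem~\ref{semimeasures} up to a factor of~$2$.

\end{document}
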